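# A Phase Transition for False Discoveries in Iterative Association Mining

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study procedures that extract a group of associated variables by iterated multiple testing. Such a procedure tests every variable against the current set, replaces the set by the rejected variables, and repeats. Its calibration rests on limit theorems for sets that are fixed in advance. In this paper we analyze the iteration itself, for the Latent Association Mining in Binary Data (LAMB) method with $d$ variables and Benjamini–Hochberg level $\alpha$. The error rate is governed by one number $R$, which is proportional to $\alpha\log d$. If $R$ is small, the false discovery proportion is at most about $\alpha$, however long the search runs. If $R\to\infty$, errors compound: even when the search starts at the true set, the proportion after $s$ steps is asymptotic to $1-(1-\alpha)^{\lceil s/2\rceil}$. Thus iteration at a fixed level can drive the proportion to one, and the logarithmic correction of Benjamini and Yekutieli has the order needed to keep the nominal level. We also show that pure noise has, with probability at least $1-\alpha-o(1)$, a fixed point containing a fraction $c\alpha^9$ of all variables.

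**Keywords:** iterative testing, false discovery rate, latent correlation, association mining, phase transition

## 1 Introduction

A recurring task in exploratory analysis is to separate a group of mutually associated variables from a large background of unrelated ones. One family of methods does this by iterative testing. Each variable is tested for association with a candidate set, a false discovery rate procedure is applied to the p-values, and the rejected variables become the next candidate set. The LAMB method of Bodwin et al. (2017) applies this scheme to binary data arising from a random threshold model.

The appeal of iterative testing is that its output appears to carry a significance guarantee. However, the p-values are justified only for a candidate set chosen without reference to the data, and after one step the set has been chosen from the data. This leaves two basic questions. Does the error rate of one step persist under iteration? Is a fixed point of the search evidence of real association?

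We address both questions for the LAMB statistic, computed from binary data with known thresholds.

1. The error rate has a phase transition. Above a critical scale, which is $\alpha\asymp1/\log d$ for weakly correlated sets, every two steps add a further fraction $\alpha$ of false discoveries (Theorem 1).
2. Below this scale, the error rate of one step holds simultaneously for all iterates, and hence for the output (Theorem 2). Both results allow $d$ to be far larger than the sample size.
3. Being a fixed point is not in itself evidence of association, since pure noise has very large fixed points (Theorem 3). A guarantee for iterative testing must therefore use the path of the search.

### 1.1 Related Work

Iterative testing was introduced for community detection by Wilson et al. (2014). It was extended to weighted networks by Palowitch et al. (2018), to differential correlation by Bodwin et al. (2018), and to bi-view data by Dewaskar et al. (2023). The two network methods use the procedure of Benjamini and Hochberg (1995), abbreviated BH. LAMB and the bi-view method use that of Benjamini and Yekutieli (2001), abbreviated BY, to allow for dependence among the p-values within a step.

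**Theory for Iterative Testing.** Bodwin et al. (2017) prove a central limit theorem for nonrandom sets. Palowitch et al. (2018) show that true communities are fixed points in a block model where all outside nodes have strictly negative association with the community. Dewaskar et al. (2023) describe consistency results for suitably small levels when the sample size grows faster than the squared dimension, and they leave the high dimensional case open. We know of no earlier result giving the false discovery proportion of later iterates when each step admits null variables.

**Multiple Testing Under Dependence.** A single application of BH can exceed its level for correlated Gaussian tests (Dobriban, 2026; Lei, 2026). Our mechanism is different. The null variables here are independent, and the first two steps have asymptotically the nominal error rate.

**Iterations on Random Matrices.** The feedback behind Theorem 1 is a form of the Onsager reaction, familiar from message passing (Bayati and Montanari, 2011; Bolthausen, 2014). As in that work, we condition on the past of the iteration. Here the update is discontinuous, the iterates are sparse, and the number of steps grows. Theorem 3 uses the size of the largest average submatrix of a Gaussian matrix (Bhamidi et al., 2017; Gamarnik et al., 2021). It exploits the gap between that optimum and the greedy value found by Gamarnik and Li (2018).

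### 1.2 Organization

Section 2 explains the mechanism informally, and Section 3 defines the model and the search. Sections 4 and 5 state the results on error rates and on fixed points. Section 6 gives two approximation lemmas, and Section 7 discusses what remains open. All proofs are in Appendix A.

## 2 Motivating Example

This section is heuristic. Suppose that a set $S$ of $k$ variables is weakly correlated but easy to detect, and that the other variables are noise. For a noise variable $j$, the statistic against a set $A$ is roughly $|A|^{-1/2}\sum_{l\in A}W_{jl}$, where $W$ is a symmetric matrix of standard normal variables. The BH cutoff is $t\approx\sqrt{2\log(d/k)}$.

Start the search at $S$. The first step returns $S\cup D_1$, where $D_1$ consists of about $\alpha a$ noise variables and $a=k/(1-\alpha)$. Members of $D_1$ have statistics barely above $t$. At the second step they are diluted and drop out, and a new group $D_2$ enters.

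Members of $D_2$ were selected for their large sums over $S\cup D_1$. The entries of $W$ between $D_2$ and $D_1$ therefore have mean about $t/\sqrt a$. As $W$ is symmetric, this bias acts back on $D_1$ at the third step.

| Candidate set | Statistic of a member of $D_1$ | Next set |
|---|---|---|
| $S$ | $t$ | $S\cup D_1$ |
| $S\cup D_1$ | $t\sqrt{1-\alpha}<t$ | $S\cup D_2$ |
| $S\cup D_2$ | $t(\sqrt{1-\alpha}+\alpha)>t$ | $S\cup D_1\cup D_3$ |

The next set is $S\cup D_2\cup D_4$, and so on. Two families of false discoveries take turns confirming each other. The shifts in the table have order $\alpha t$, and the random fluctuations have order $\sqrt\alpha$. The pattern should therefore prevail when $\alpha t^2$ is large.

## 3 Threshold model and iterative search

We use the model and statistic of Bodwin et al. (2017).

**Definition 3.1.** (Threshold Model) Let $Z\in\mathbb R^d$ have continuous marginal distribution functions $F_j$, and let $\theta\in(0,1)^d$ be independent of $Z$. Put
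$$X_j=\mathbb I\big(Z_j\le F_j^{-1}(\theta_j)\big),\qquad U_j=\frac{X_j-\theta_j}{\sqrt{\theta_j(1-\theta_j)}}.$$
The *latent correlation* is $\psi(j,l)=\mathbb E(U_jU_l)$. Variable $j$ is *null* if $Z_j$ is independent of $(Z_l)_{l\ne j}$.

As in their central limit theorem, we observe $n$ independent copies of $(X,\theta)$. We call $(U_{ij})_{i\le n}$ *column* $j$. Given the thresholds and all other columns, a null column has independent entries with mean zero and variance one.

**Definition 3.2.** (Iterative Search) For $A\subseteq[d]$ let
$$T_j(A)=\frac{\sum_iU_{ij}V_i}{(\sum_iU_{ij}^2V_i^2)^{1/2}},\qquad V_i=\sum_{l\in A\setminus\{j\}}U_{il},$$
with $T_j(A)=-\infty$ if the denominator vanishes. The p-value is $\bar\Phi(T_j(A))$, where $\bar\Phi$ is the standard normal tail. Put $t(b)=\bar\Phi^{-1}(\alpha b/d)$. Let $b$ be the largest integer in $[d]$ such that at least $b$ of the statistics are at least $t(b)$, and set
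$$\Gamma(A)=\{j:T_j(A)\ge t(b)\}.$$
If there is no such integer, set $\Gamma(A)=\emptyset$. The search iterates $A_{s+1}=\Gamma(A_s)$ and outputs the first set that repeats.

Thus $\Gamma$ is BH at level $\alpha$, and $|\Gamma(A)|=b$. BY at level $q$ is the case $\alpha=q/\sum_{i\le d}i^{-1}$.

### 3.1 Asymptotic setting

All quantities may depend on $n$, except for a fixed $\kappa>0$. We assume that $d\to\infty$ and that the following conditions hold.

**(A1)** There is a set $S$ of $k$ variables with $\psi(j,l)\ge n^{-1/3}$ for $j,l\in S$. All other variables are null.

**(A2)** For some integer $m$, the thresholds lie in $[1/m,1-1/m]$, and
$$(\log d)^{20}\le k\le m\le\min(n^{1/100},d^{1-\kappa}).$$

**(A3)** $(\log d)^{-2}\le\alpha\le1/2$.

The set $S$ is the target of the search, and $m$ is the size up to which we follow the iterates. The exponents have not been optimized. Write $\mathrm{FDP}(A)=|A\setminus S|/|A|$.

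**Definition 3.3.** (Feedback Number) Let $w(A)=\sum_{j,l\in A}\psi(j,l)$ and $K=w(S)$. The *feedback number* is
$$R=\frac{\alpha k\log d}{K}.$$

Since $\psi(j,j)=1$ and $\psi\ge0$, we have $w(A)\ge|A|$ and $R\le\alpha\log d$. If the latent correlations between distinct members of $S$ all equal $n^{-1/3}$, then $K\sim k$ and $R\sim\alpha\log d$.

## 4 Error rate of the iterative search

### 4.1 The phase transition

We first start the search at the correct answer and show that false discoveries accumulate when $R$ is large.

**Theorem 1.** (Compounding of False Discoveries) *Assume (A1)–(A3) and $R\to\infty$, and let $A_0=S$. Let $N\ge1$ satisfy $\log N=o(R)$ and $k(1-\alpha)^{-N/2}\le m$. With probability tending to one, the sets $A_0,\dots,A_N$ are distinct and contain $S$. Moreover,*
$$\max_{1\le s\le N}\left|\frac{\mathrm{FDP}(A_s)}{1-(1-\alpha)^{\lceil s/2\rceil}}-1\right|\xrightarrow{p}0,$$
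*and $|A_s|=(1+o_p(1))\,k(1-\alpha)^{-\lceil s/2\rceil}$ uniformly in $s\le N$.*

When $R$ is small there is no accumulation. The next result places no limit on the number of steps, and it covers starts from a single member of $S$.

**Theorem 2.** (Error Control for All Iterates) *There is a constant $c_0>0$, depending only on $\kappa$, with the following property. Fix $0<\epsilon\le1/2$, and assume (A1)–(A3) and $R\le c_0\epsilon^4$. With probability tending to one, simultaneously for $A_0=S$ and for all $A_0=\{j\}$ with $j\in S$,*
$$\mathrm{FDP}(A_s)\le(1+\epsilon)\alpha\ \text{ for all }s\ge1,\qquad S\subseteq A_s\ \text{ for all }s\ge2.$$

Thus the nominal level holds forever if $R\to0$. If $R\to\infty$ and $m\ge3k$, it already fails at the third step. For the two standard procedures we obtain the following.

**Corollary 1.** *Assume (A1)–(A3).*

*(i) Suppose that $K=O(k)$, $m/k\to\infty$ and $\alpha\log d/\log\log d\to\infty$. The last condition holds for BH at any fixed level. With probability tending to one, the search from $S$ does not stop before reaching a set of at least $m/2$ variables, whose false discovery proportion is $1-o(1)$.*

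*(ii) Use BY at a fixed level $q\le c_0/16$. With probability tending to one, the output from every start in Theorem 2 contains $S$ and has false discovery proportion at most $1.5\,q/\log d$.*

*Proof.* For (i), take the largest $N$ with $k(1-\alpha)^{-N/2}\le m$. Then $\log N=O(\log\log d)=o(R)$, and Theorem 1 applies. For (ii), note that $R\le q$ and take $\epsilon=1/2$ in Theorem 2. □

### 4.2 A finite sample bound

The next bound makes no assumption on the non-null variables. It uses exact p-values, which can be defined by resampling column $j$ given the thresholds.

**Proposition 1.** *Let $\mathcal N$ be the set of null variables. Suppose that the p-value of $j$ against $A$ depends only on the thresholds and the columns in $A\cup\{j\}$. Suppose that for $j\in\mathcal N\setminus A$ it is valid conditionally on the thresholds and the other columns. If $A_0$ is a fixed set disjoint from $\mathcal N$, and step $s$ applies BH at level $\alpha_s<1$, then, with $0/0=0$,*
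$$\mathbb E\left[\max_{1\le s\le N}\frac{|A_s\cap\mathcal N|}{\max_{1\le r\le s}|A_r|}\right]\le\sum_{s=1}^N\alpha_s.$$

In particular, the levels $\alpha_s=\alpha/(s(s+1))$ control the false discovery rate of the largest iterate at $\alpha$. For constant levels the bound is $N\alpha$. When $N\alpha$ is small, Theorem 1 exhibits the same linear growth up to a factor of two.

## 5 Fixed points in pure noise

Suppose now that all variables are null. If the $d$ p-values against each fixed set were independent and uniform, symmetry would give
$$\mathbb P(\Gamma(A)=A)=\mathbb P(\text{BH makes }|A|\text{ rejections})\Big/\binom d{|A|}.$$
Summing over $A$, a nonempty fixed point would exist with probability at most $\alpha$. To our knowledge this observation is due to Palowitch (2017).

In fact, the statistics of two members of $A$ have limiting correlation $1/(|A|-1)$. This small correlation reverses the conclusion.

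**Theorem 3.** (Spurious Fixed Points) *There are an absolute constant $c>0$ and a sequence $\epsilon_d\to0$ with the following property. Fix a threshold model with $d$ null variables and thresholds bounded away from $0$ and $1$. If $d^{-1/10}\le\alpha\le1/2$, then*
$$\lim_{n\to\infty}\mathbb P\big(\Gamma(A)=A\text{ for some }A\text{ with }|A|\ge c\alpha^9d\big)\ge1-\alpha-\epsilon_d.$$

For BH at a fixed level, this fixed point contains a positive fraction of all variables. For BY it contains at least of order $d/(\log d)^9$ variables, and it exists with probability tending to one.

## 6 Gaussian approximation for sample latent correlation

Theorems 1 and 2 rely on two lemmas, both under (A1)–(A3). Put $\delta=m^{-8}$ and
$$W_{jl}=n^{-1/2}\sum_iU_{ij}U_{il}\quad(j\ne l),\qquad W_{jj}=0,\qquad h_j(A)=\sum_{l\in A}W_{jl}.$$
Call a set $E$ *regular* if $|n^{-1}\sum_iU_{ij}U_{il}-\psi(j,l)|\le m^2n^{-1/2}$ for all $j,l\in E$.

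**Lemma 6.1.** *With probability tending to one, $[d]$ is regular and the following hold for all $A$ with $|A|\le m^2$.*

*(i) If $j$ is null and $A\setminus\{j\}\ne\emptyset$, then $|T_j(A)-h_j(A)/\sqrt{w(A\setminus\{j\})}|\le\delta$.*

*(ii) If $j\in S$ and $A$ meets $S\setminus\{j\}$, then $T_j(A)\ge t(1)$, so that $j\in\Gamma(A)$.*

**Lemma 6.2.** *Let $E\supseteq S$ with $|E|\le m^2$, and let $j\notin E$. Hold the thresholds and the columns in $E$ fixed, at values for which $E$ is regular. Put $Y=(W_{jl})_{l\in E}$. For large $n$, column $j$ can be coupled with a centered Gaussian vector $g$ with covariance $(\psi(l,l'))_{l,l'\in E}$ so that, outside an event of probability at most $e^{-m^{10}}$,*
$$\|Y-g\|\le\delta\qquad\text{and}\qquad|T_j(A)-g(A)|\le\delta\ \text{ for all nonempty }A\subseteq E.$$
*Here $g(A)=w(A)^{-1/2}\sum_{l\in A}g_l$ is standard normal. For $\|x\|\le m$, the exceptional event contributes at most $e^{-m^9}$ to $\mathbb Ee^{\langle x,Y\rangle}$.*

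## 7 Conclusion

Iterative testing does not automatically inherit the error rate of its individual steps. In the setting studied here, it does so when $R$ is small and fails to do so when $R\to\infty$. The BY correction, adopted in LAMB to handle dependence within a step, has the order needed to control feedback between steps.

The results have several limits. Theorem 1 starts at $S$ and follows the search until its size is of order $m$. It describes a search stopped within $N$ steps, but it does not identify the eventual output of an unrestricted search. We have not determined the behavior for moderate values of $R$, nor computed $c_0$. Since $R$ grows at most logarithmically in $d$, the limit in Theorem 1 may be approached slowly. Finally, estimated thresholds and the network versions of the search are not covered.

## A Proofs and Derivations

Write $\ell=\log d$. The letters $c$ and $C$ denote positive constants that depend at most on $\kappa$ and may change from line to line. We take $n$ large.

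The function $\log\bar\Phi$ is concave. We write $-\lambda$ for its derivative, and recall that $u\le\lambda(u)\le u+1$ for $u\ge0$. Hence $0\le t(b)\le C\sqrt\ell$ for $1\le b\le d$. For $b,b'\ge1$ of order at most $m$,
$$t(b)\asymp\sqrt\ell,\qquad|t(b)-t(b')|\le C|\log(b/b')|/\sqrt\ell.\tag{1}$$

**Proof of Lemma 6.1.** We have $|U_{ij}|\le\sqrt m$. If $j$ is null and $l,l'\ne j$, then $\mathbb E(U_j^2U_lU_{l'})=\psi(l,l')$. By Hoeffding's inequality, outside an event of probability $4d^3e^{-m^2/2}\to0$, the set $[d]$ is regular and
$$\Big|n^{-1}\sum_iU_{ij}^2U_{il}U_{il'}-\psi(l,l')\Big|\le m^3n^{-1/2}$$
for all such triples. For null $j$ this gives $n^{-1}\sum_iU_{ij}^2V_i^2=(1+O(m^{-45}))\,w(A\setminus\{j\})$ and $|h_j(A)|\le m^4$, which proves (i).

In case (ii), $h_j(A)\ge n^{1/6}-m^4\ge m^{16}$ and $n^{-1}\sum_iU_{ij}^2V_i^2\le m^6$. Thus $T_j(A)\ge m^{13}\ge t(1)$. □

**Proof of Lemma 6.2.** We use the coupling form of Theorem 1.1 of Zaitsev (1987). Consider a sum of independent centered vectors in $\mathbb R^D$, each of norm at most $\tau$. For any $u>0$, the sum can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $u$ with probability at most $CD^{5/2}\exp(-cu/(D^{5/2}\tau))$.

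The vector $Y$ is such a sum, with $D\le m^2$ and $\tau=m^2n^{-1/2}\le m^{-48}$. Its covariance is $\hat\Sigma=(n^{-1}\sum_iU_{il}U_{il'})_{l,l'\in E}$. Take $u=m^{-10}$, and write the Gaussian vector as $\hat\Sigma^{1/2}\zeta$ with $\zeta$ standard normal. Let $\Sigma=(\psi(l,l'))$ and $g=\Sigma^{1/2}\zeta$. By regularity,
$$\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le\|\hat\Sigma-\Sigma\|^{1/2}\le m^{-23}.$$

Outside an event of probability $e^{-m^{10}}$, the coupling succeeds, $\|\zeta\|\le m^6$, and each average $n^{-1}\sum_iU_{ij}^2U_{il}U_{il'}$ is within $m^{-20}$ of $\hat\Sigma_{ll'}$. The last statement follows from Hoeffding's inequality. Then $\|Y-g\|\le2m^{-10}$, $|g(A)|\le m^6$, and $n^{-1}\sum_iU_{ij}^2V_i^2=(1+O(m^{-18}))w(A)$. Since $w(A)\ge|A|$, both displayed bounds of the lemma follow.

Finally, Hoeffding's lemma gives $\mathbb Ee^{2\langle x,Y\rangle}\le e^{2m^6}$. The last claim follows from the Cauchy–Schwarz inequality. □

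In the setting of Lemma 6.2, it follows that for $0\le u\le C\sqrt\ell$,
$$\mathbb P(T_j(A)\ge u)=(1+O(m^{-7}))\,\bar\Phi(u).\tag{2}$$
The same holds with $h_j(A)/\sqrt{w(A)}$ in place of $T_j(A)$.

**Proof of Theorem 1.** Since $R\to\infty$, we have $\alpha\ge1/\ell$, and so $N\le2\ell^2$. Put $H=N+R$ and $\eta=H^{-2}$. Then
$$\log H=o(R),\qquad\eta N\to0,\qquad\eta\ge c\ell^{-4},\qquad\eta^2\alpha k\ge c\ell^{11}.$$
Set $A_{-1}=S$, and define
$$a_s=k(1-\alpha)^{-\lceil s/2\rceil},\quad\nu_s=\alpha a_s,\quad w_s=w(A_s),\quad E_s=\bigcup_{r\le s}A_r,\quad D_s=A_s\setminus E_{s-1}.$$
For $1\le s\le N$ we have $\nu_s=a_s-a_{s-2}$ and $a_s\le2m$. All estimates below are uniform in $s\le N$.

*Part 1: Good steps.* Call step $s\ge1$ *good* if
$$S\subseteq A_s,\qquad\big||D_s|-\alpha|A_s|\big|\le\eta\alpha|A_s|,\qquad\big|(A_s\setminus D_s)\,\triangle\,A_{s-2}\big|\le\eta\nu_s.\tag{3}$$
Suppose that steps $1,\dots,s$ are good. For $r\le s$, (3) gives $(1-\alpha)|A_r|=|A_{r-2}|+O(\eta\alpha(|A_r|+a_r))$. Divide by $a_{r-2}=(1-\alpha)a_r$ and use induction to obtain
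$$|A_s|=a_s(1+O(\eta\alpha s)).$$
Since $1-k/a_s\ge\alpha$, $\eta N\to0$ and $D_s\ne\emptyset$, it suffices to show that all $N$ steps are good with probability tending to one.

When steps $1,\dots,s$ are good we also have
$$|D_s|\sim\nu_s\sim w_s-w_{s-2},\quad w_s\sim K+a_s-k,\quad|E_s|\le3a_s,\quad|E_s\setminus S|\le2N\nu_s,\quad\frac{\nu_s}{w_s}\ge\frac{cR}{\ell}.\tag{4}$$
The bound on $|E_s|$ uses $\sum_{r=1}^s\nu_r=a_s+a_{s-1}-2k$. The last bound uses $a_s/(K+a_s-k)\ge k/K$.

*Part 2: Fixed cutoffs.* For each sequence $(b_1,\dots,b_N)\in\{k,\dots,d\}^N$, consider the auxiliary search
$$A_0=S,\qquad A_s=S\cup\{j\notin S:T_j(A_{s-1})\ge t(b_s)\}.$$
We use the same notation for it, and call a step good if (3) holds and $|A_s|=b_s$. Parts 3 and 4 concern this search. There are at most $e^{2\ell^3}$ sequences, so we can take a union bound over them.

Reveal the thresholds and the columns in $S$ first. At step $s$, reveal the set $A_s$, and then reveal the columns in $D_s$ one at a time in order of index. Each test of an unrevealed column involves only that column and revealed data. Hence the unrevealed columns are conditionally independent at every stage. Each has its original law, conditioned on the outcomes of its own tests.

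*Part 3: The number of new variables.* Suppose that the steps before $s$ are good and that $E_{s-1}$ is regular. Fix $j\notin E_{s-1}$, and let $B_r=\{T_j(A_{r-1})\ge t(b_r)\}$. We compute probabilities under the original law of column $j$, holding the revealed data fixed. By (2),
$$\mathbb P(B_r)=(1+O(m^{-7}))\,\alpha b_r/d\quad(r\le s),\qquad\mathbb P\Big(\bigcup_{r<s}B_r\Big)\le CNd^{-\kappa}.$$

Suppose also that $a_s/8\le b_s\le8a_s$, and let $r<s$. The null variables in $D_{s-1}$ belong to $A_{s-1}$ but not to $A_{r-1}$. The correlation $\rho$ of $g(A_{r-1})$ and $g(A_{s-1})$ therefore satisfies
$$\rho^2\le1-|D_{s-1}|/w_{s-1}\le1-cR/\ell.$$
By (1), a number $u=t(b_s)-C/\sqrt\ell$ lies below both $t(b_r)-\delta$ and $t(b_s)-\delta$. Considering the sum of the two Gaussian variables, we obtain
$$\mathbb P(B_r\cap B_s)\le\bar\Phi\big(u\sqrt{2/(1+\rho)}\big)+e^{-m^{10}}\le Ce^{-cR}\,\mathbb P(B_s).$$
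Here we used $\bar\Phi(\gamma u)\le e^{-(\gamma^2-1)u^2/2}\bar\Phi(u)$ for $\gamma\ge1$. As $Ne^{-cR}=o(\eta^2)$, the event $B_s^*=B_s\setminus\bigcup_{r<s}B_r$ satisfies
$$\mathbb P(B_s^*)=(1+o(\eta^2))\,\alpha b_s/d.\tag{5}$$

There are $d(1-O(d^{-\kappa}))$ unrevealed columns. By Chernoff's bound, outside an event of probability $e^{-c\eta^2\alpha k}$,
$$|D_s|\le1.1\,\alpha b_s,\qquad\text{and}\qquad\big||D_s|-\alpha b_s\big|\le\eta\alpha b_s\ \text{ if }\ a_s/8\le b_s\le8a_s.\tag{6}$$

*Part 4: The bias of admitted columns.* Suppose that steps $1,\dots,r$ are good and that column $j\in D_r$ is about to be revealed. Suppose that the set $E$ of columns already revealed is regular. Put $u=t(b_r)-\delta$ and $\mu_r=\lambda(u)/\sqrt{w_{r-1}}$. For null $l\in E$ define
$$M_{jl}=M_{lj}=\mu_r\,\mathbb I(l\in A_{r-1}),\qquad M_{jj}=0.$$
This builds a symmetric matrix $M$ on the revealed null variables. Let $\Xi=W-M$.

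Let $x$ be supported on $E\setminus S$ with $\|x\|\le m$, and put $\beta=w_{r-1}^{-1/2}\sum_{l\in A_{r-1}}x_l$. By Gaussian tilting and the concavity of $\log\bar\Phi$,
$$\mathbb E\big[e^{\langle x,g\rangle};\,g(A_{r-1})\ge u\big]=e^{\|x\|^2/2}\,\bar\Phi(u-\beta)\le\bar\Phi(u)\,e^{\|x\|^2/2+\lambda(u)\beta}.$$
Column $j$ has its original law conditioned on $B_r^*$. Lemma 6.2 and (5) therefore give
$$\mathbb E\Big[\exp\sum_lx_l\Xi_{jl}\ \Big|\ \text{past}\Big]\le\exp\big(\|x\|^2/2+\eta^2\big).\tag{7}$$

Number the null columns in the order in which they are revealed. Fix an integer $v\le2N\nu_s$, nonzero vectors $x,y\in\{0,\pm1\}^v$, and $0<z\le m^2/2$. In
$$x^t\Xi y=\sum_{i'<i}(x_iy_{i'}+x_{i'}y_i)\,\Xi_{ii'},$$
the squared coefficients sum to at most $2\|x\|^2\|y\|^2$. Multiply by $\sqrt z/(\|x\|\|y\|)$, and apply (7) to each column in turn. By Markov's inequality, the probability that steps $1,\dots,s$ are good, $E_s$ is regular, $|E_s\setminus S|=v$, and
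$$x^t\Xi y>2\|x\|\|y\|\sqrt z$$
is at most $\exp(-z+\eta^2v)$.

Let $p=\lceil\eta\nu_s/4\rceil$, and let $x$ range over vectors with exactly $p$ nonzero entries. Let $y$ range over vectors that differ in at most $\eta\nu_s$ places from the indicator of a final segment of $[v]$. There are at most $\exp(C\eta\nu_s\log H)$ triples $(v,x,y)$, and $\eta^2v\le\eta\nu_s$. Take $z$ to be a large constant times $\eta\nu_s\log H$.

By (3), the vector $y=\mathbf 1_{A_s}-\mathbf 1_{A_{s-2}}$ is of the stated form, and $\|y\|^2\le2\nu_s$. Thus, outside an event of probability $e^{-\eta\nu_s}$, if steps $1,\dots,s$ are good and $E_s$ is regular, then for this $y$,
$$x^t\Xi y\le Cp\sqrt{\nu_s\log H}\quad\text{for all }x\in\{0,\pm1\}^v\text{ with }p\text{ nonzero entries.}\tag{8}$$

*Part 5: Induction.* With probability tending to one, the conclusions of Lemma 6.1 hold, and (6) and (8) hold under their stated conditions for all $s$ and all cutoff sequences. By (2) and Chernoff's bound, we may also assume that
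$$\#\{j\notin S:T_j(S)\ge t(\eta k/8)\}\le\eta\nu_1/4.\tag{9}$$

We return to the actual search. Suppose that steps $1,\dots,s$ are good, where $0\le s<N$. By Lemma 6.1(ii), $S\subseteq A_{s+1}$. The search therefore agrees through step $s+1$ with an auxiliary search having $b_r=|A_r|$.

We claim that, for each $b\in[a_{s+1}/8,\,8a_{s+1}]$, all but at most $\eta\nu_s$ of the null variables $j\in E_s$ satisfy
$$T_j(A_s)\ge t(b)\iff j\in A_{s-1}.\tag{10}$$
The claim is empty for $s=0$, so let $s\ge1$. By (1) and (4),
$$\mu_s\asymp\sqrt{\ell/w_s},\qquad\mu_s^2\nu_s\ge cR,\qquad\mu_s\nu_s\ge cR\sqrt{w_s/\ell}\to\infty.\tag{11}$$

Write $y=\mathbf 1_{A_s}-\mathbf 1_{A_{s-2}}=\mathbf 1_{D_s}+y'$, where $y'$ has at most $\eta\nu_s$ nonzero entries. Let $x$ be as in (8). Then (8) and (11) give $x^t\Xi y=o(p\mu_s\nu_s)$.

We next bound $x^tMy'$. An entry in row $i$ of $M$ is at most $\mu_r$ for some $r\le s$ with $i\le|E_r|$. By (4), $K+i\le Cw_{r-1}$ for this $r$, so the entry is at most $C\sqrt{\ell/(K+i)}$. Hence
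$$x^tMy'\le C\eta\nu_s\sqrt\ell\sum_{i=1}^p(K+i)^{-1/2}\le\frac{C\eta\nu_sp\sqrt\ell}{\sqrt{K+p}}\le C\sqrt{\eta N}\;p\mu_s\nu_s.$$
The last inequality uses $w_s\le K+2N\nu_s\le C(N/\eta)(K+p)$.

Choose $x$ to carry the signs of the $p$ entries of $\Xi y+My'$ that are largest in absolute value. It follows that all entries of this vector, with fewer than $p$ exceptions, are $o(\mu_s\nu_s)$. Also, $(M\mathbf 1_{D_s})_j=\mu_s|D_s|\,\mathbb I(j\in A_{s-1})$. Therefore, with fewer than $p$ exceptions,
$$h_j(A_s)-h_j(A_{s-2})=(Wy)_j=\mu_s\nu_s\big(\mathbb I(j\in A_{s-1})+o(1)\big).\tag{12}$$

Put $u=t(b)$, and define the margin $\Delta_j(r)=h_j(A_r)-u\sqrt{w_r}$. Since $\mu_s\sqrt{w_{s-1}}\sim u$, (4) gives
$$u(\sqrt{w_s}-\sqrt{w_{s-2}})=(\chi+o(1))\,\mu_s\nu_s,\qquad\chi=\frac{\sqrt{w_{s-1}}}{\sqrt{w_s}+\sqrt{w_{s-2}}}.\tag{13}$$
Up to factors $1+o(1)$, we have $w_{s-2}\le w_{s-1}\le w_s\le2w_{s-2}$. Thus $0.4\le\chi\le0.6$.

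If $s\ge2$, membership in $A_{s-1}$ was decided by comparing $T_j(A_{s-2})$ with a cutoff within $C/\sqrt\ell$ of $u$. By Lemma 6.1(i) and (11),
$$\Delta_j(s-2)\ge-o(\mu_s\nu_s)\ \text{ if }j\in A_{s-1},\qquad\Delta_j(s-2)\le o(\mu_s\nu_s)\ \text{ if }j\notin A_{s-1}.$$
Here replacing $w(A\setminus\{j\})$ by $w(A)$ changes a margin by at most one.

If $s=1$, no null variable lies in $A_0$. The second inequality then holds outside the set in (9), because $|t(\eta k/8)-u|\le C\log H/\sqrt\ell=o(R/\sqrt\ell)$.

Combine these inequalities with (12) and (13). With at most $\eta\nu_s$ exceptions, $\Delta_j(s)\ge\mu_s\nu_s/3$ for $j\in A_{s-1}$, and $\Delta_j(s)\le-\mu_s\nu_s/3$ otherwise. Lemma 6.1(i) now gives (10).

It remains to locate the BH cutoff. Take $b=\lceil a_{s+1}/4\rceil$. By (10) and Lemma 6.1(ii), at least $|A_{s-1}|-\eta\nu_s\ge b$ statistics reach $t(b)$. Hence $|A_{s+1}|\ge a_{s+1}/4$. By the first part of (6),
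$$|A_{s+1}|\le|E_s|+0.55\,|A_{s+1}|,$$
so $|A_{s+1}|\le8a_{s+1}$. We may therefore apply the second part of (6), and (10), with $b=|A_{s+1}|$. These show that step $s+1$ is good, which completes the proof. □

**Proof of Theorem 2.** We construct a family of sets that $\Gamma$ maps into itself. Fix $j_0\in S$, and put
$$\mathcal B=\{\{j_0\},\,S\setminus\{j_0\},\,S\},\qquad\nu=\alpha k\ge\ell^{18},\qquad t_*=t(4k).$$
For null $j$ and $B\in\mathcal B$, let
$$\xi_j(B)=h_j(B)/\sqrt{w(B)},\qquad z_j=t_*\min_{B\in\mathcal B}\,(t_*-\xi_j(B))_+.$$
Write $z(F)=\sum_{j\in F}z_j$. Call a set $F$ of null variables *shallow* if $|F|\le6\nu$ and $z(F)\le\nu$.

*Part 1: A weighted moment bound.* For standard normal $\zeta$,
$$\mathbb Ee^{-2t_*(t_*-\zeta)_+}\le\bar\Phi(t_*)\big(1+\lambda(t_*)/t_*\big)\le12\nu/d.$$
In Lemma 6.2, the coordinates of $g$ in $S$ are independent of those outside $S$. For $x$ supported on $E\setminus S$ with $\|x\|\le m$, that lemma therefore gives
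$$\mathbb E\exp(-2z_j+\langle x,Y\rangle)\le(40\nu/d)\,e^{\|x\|^2/2}.$$
Let $D$ be a fixed set of $O(\nu)$ null variables. Let $\gamma_{jl}$ be coefficients on its unordered pairs with $\sum\gamma_{jl}^2\le m^2$. Revealing the columns of $D$ one at a time, we obtain
$$\mathbb E\Big[\exp\Big(-2z(D)+\sum\gamma_{jl}W_{jl}\Big);\ S\cup D\text{ regular}\Big]\le(40\nu/d)^{|D|}\exp\Big(\tfrac12\sum\gamma_{jl}^2\Big).\tag{14}$$

*Part 2: Three uniform statements.* Let $L\ge60$ be a large constant. Given the event of Lemma 6.1, the following statements hold outside an event of probability $e^{-c\epsilon^2\nu}$.

(a) For all shallow $F$, all $B\in\mathcal B$, and all integers $f\in[L\nu,d-k]$, fewer than $f-6\nu$ null variables outside $F$ have $T_j(B\cup F)\ge t(k+f)$.

(b) For all sets $F,G$ of null variables with $|F|\le6\nu$ and $|G|\le L\nu$,
$$\nu^{-1/2}\sum_{j\in G}h_j(F)\le C\nu+2z(F\cup G).$$

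(c) For all $B\in\mathcal B$ and all integers $b\in[k-1,k+L\nu]$, at most $(1+\epsilon/2)\alpha b$ null variables have $\xi_j(B)\ge t(b)-\epsilon/(4t_*)$.

To prove (a), apply (14) with $\gamma=0$. The expected number of shallow $F$ with $S\cup F$ regular is at most $e^{42\nu}$. Both properties depend only on the columns in $S\cup F$. Given those columns and the thresholds, the count in (a) is a sum of independent indicators. By (2), its mean is at most $1.1\alpha(k+f)\le0.6f$, whereas $f-6\nu\ge0.9f$. Chernoff's bound gives probability $e^{-cf}$, and for large $L$ the total is at most $e^{-\nu}$.

For (b), apply (14) with $D=F\cup G$. The coefficients on the left of (b) satisfy $\sum\gamma_{jl}^2\le12L\nu$, and each $D$ arises from at most $3^{|D|}$ pairs $(F,G)$. Markov's inequality bounds the failure probability by $\exp((120+6L-C)\nu)$.

For (c), the mean count is at most $(1+o(1))e^{\epsilon/4}\alpha b$ by (1) and (2), and Chernoff's bound applies.

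Since $ke^{-c\epsilon^2\nu}\to0$, we may assume that (a)–(c) hold for every $j_0\in S$.

*Part 3: Invariance.* Let $A=B\cup F$, where $B\in\mathcal B$ and $F$ is shallow, with $F=\emptyset$ if $B=\{j_0\}$. Put $A'=\Gamma(A)$ and $F'=A'\setminus S$. By Lemma 6.1(ii), $A'\cap S$ equals $S\setminus\{j_0\}$ if $B=\{j_0\}$, and equals $S$ otherwise. By (a), $|F'|<L\nu$.

Let $t'=t(|A'|)$, $y_j=t_*(t'-\xi_j(B))_+$, and $G=\{j\in F':y_j>0\}$. By (1), $z_j\le y_j+C$. For $j\in G$, the inequality $T_j(A)\ge t'$ and Lemma 6.1(i) give
$$y_j\le t_*h_j(F)/\sqrt{w(B)}+t_*\delta.$$

Write $y(F')=\sum_{j\in F'}y_j$. If $F=\emptyset$, then $y(F')=o(\nu)$. Otherwise $\sqrt{w(B)}\ge\sqrt K-1$, so that $t_*\sqrt{\nu/w(B)}\le C\sqrt R$. Summing over $G$ and using (b), we get
$$y(F')\le C\sqrt R\,\big(\nu+y(F')\big)+o(\nu).$$
In either case, $y(F')\le(C\sqrt R+o(1))\nu$ when $c_0$ is small.

Statement (c) counts the members of $F'$ with $y_j\le\epsilon/4$. There are at most $4y(F')/\epsilon$ others. Since $R\le c_0\epsilon^4$, for small $c_0$ we obtain
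$$|F'|\le(1+\epsilon/2)\alpha|A'|+4y(F')/\epsilon\le(1+\epsilon)\alpha|A'|.$$
This is the required bound on $\mathrm{FDP}(A')$. It also implies that $|A'|\le4k$ and $|F'|\le6\nu$. Hence $t'\ge t_*$ and $z(F')\le y(F')\le\nu$, so $F'$ is shallow. The theorem follows by induction. □

**Proof of Proposition 1.** We apply the usual leave-one-out argument for BH at the time a variable first enters. Fix $j\in\mathcal N$, and let $A^j_s$ be the search in which the p-value of $j$ is always set to one. Let $b_s$ be the number of rejections made from $A^j_{s-1}$ when that p-value is set to zero. Neither quantity depends on column $j$.

Raising an unrejected p-value, or lowering a rejected one, does not change the result of BH. So if $j$ first enters at step $s$, then $A_{s-1}=A^j_{s-1}$, $|A_s|=b_s$, and the p-value of $j$ against $A^j_{s-1}$ is at most $\alpha_sb_s/d$. Conditioning on the thresholds and the other columns gives
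$$\mathbb E\big[\mathbb I(j\text{ first enters at step }s)/|A_s|\big]\le\alpha_s/d.$$
The maximum in the proposition is at most the sum of these ratios over $j\in\mathcal N$ and $s\le N$. □

**Proof of Theorem 3.** Fix $d$. By the multivariate central limit theorem and the law of large numbers, the statistics converge jointly in distribution to
$$T_j(A)=|A\setminus\{j\}|^{-1/2}\sum_{l\in A\setminus\{j\}}W_{jl},$$
where now $W$ is symmetric with independent standard normal entries above the diagonal. These limits have no atoms at the cutoffs. The law of the map $\Gamma$ therefore converges, and we may work in the limit.

In the spirit of Hopfield (1982), define an energy
$$\mathcal E(A)=H(A)-\sum_{i=1}^{|A|}t(i)\sqrt{i-1},\qquad H(A)=\sum_{\{j,l\}\subseteq A}W_{jl},$$
where the second sum is over pairs of distinct variables. Let $\hat A$ be a maximizer. Almost surely no set of size at least two is tied with another set.

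*Part 1: The maximizer is usually a fixed point.* Fix $A$ with $|A|=b\ge2$, and suppose that $\hat A=A$. Deleting a member cannot increase the energy, so $T_j(A)\ge t(b)$ for $j\in A$. Adding a variable cannot increase it, so $T_j(A)\le t(b+1)<t(b)$ for $j\notin A$. Thus $\Gamma(A)=A$ unless the following event occurs:
$$J=\big\{\text{for some }r\ge1,\text{ at least }r\text{ variables }j\notin A\text{ have }T_j(A)\ge t(b+r)\big\}.$$

The statistics $T=(T_j(A))_{j\notin A}$ are independent. Condition on all of them being below $t(b)$. They remain independent, and their p-values are uniform on $(\alpha b/d,1)$. Rescale this interval to $(0,1)$. Then $J$ requires that, for some $r$, the $r$-th smallest of $d-b$ uniform variables be at most $\alpha r/(d-\alpha b)\le\alpha r/(d-b)$. By the identity of Simes (1986), this has probability at most $\alpha$.

The event $J$ is increasing in $T$. On the other hand, $\mathbb P(\hat A=A\mid T)$ is nonincreasing in $T$. To see this, write each row $(W_{jl})_{l\in A}$, $j\notin A$, as its average plus an independent residual. Raising the average leaves $\mathcal E(A)$ unchanged and does not lower the energy of any set.

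By the inequality of Harris (1960), an increasing and a decreasing function of independent variables have nonpositive covariance. Hence $\mathbb P(\hat A=A,\,J)\le\alpha\,\mathbb P(\hat A=A)$. Summing over $A$ gives
$$\mathbb P\big(|\hat A|\ge2,\ \Gamma(\hat A)\ne\hat A\big)\le\alpha.\tag{15}$$

*Part 2: The maximizer is large.* We combine a second moment bound with concentration, as in Frieze (1990). Let $Q=\lceil C_1\alpha^{-9}\rceil$ for a large absolute constant $C_1$. Put $L=\log Q$ and $a=\lfloor d/Q\rfloor\ge cd^{1/10}$. All limits below are as $d\to\infty$, uniformly in $\alpha$.

Take $a$ disjoint blocks of $Q$ variables, and consider the $Q^a$ sets with one variable from each block. Let $\zeta_A=H(A)/\binom a2^{1/2}$, and let $I$ count these sets with $\zeta_A\ge z:=\sqrt{2aL}$. Then $\mathbb EI\ge c/z$.

If two such sets share $r=xa$ variables, the correlation of their $\zeta$ values is at most $x^2$. Both values exceed $z$ with probability at most $e^{-z^2/(1+x^2)}$. Therefore
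$$\mathbb EI^2\le\sum_{r=0}^a\binom arQ^{a(2-x-2/(1+x^2))}\le2^a,$$
because $(2-x)(1+x^2)-2=-x(1-x)^2\le0$. It follows that $\mathbb P(I>0)\ge(\mathbb EI)^2/\mathbb EI^2\ge e^{-a}$.

The maximum of the $\zeta_A$ is a 1-Lipschitz function of the entries of $W$. Gaussian concentration gives first $\mathbb E\max\zeta_A\ge z-\sqrt{2a}$, and then $\max\zeta_A\ge z-3\sqrt a$ with probability at least $1-e^{-a}$. On this event some set of size $a$ has
$$H(A)\ge a\sqrt{a-1}\,(\sqrt L-3).$$

Since $t(i)^2\le2\log(d/(\alpha i))\le\frac{20}9L+2\log(2a/i)$ for $i\le a$, the penalty satisfies
$$\sum_{i=1}^at(i)\sqrt{i-1}\le a^{3/2}\big(\sqrt{80L/81}+C\big).$$
As $1-\sqrt{80/81}>1/200$, for large $C_1$ we have $\mathcal E(\hat A)\ge a^{3/2}\sqrt L/200$ with probability tending to one.

Finally, by a union bound, with probability tending to one every nonempty set satisfies
$$\mathcal E(A)\le H(A)\le|A|^{3/2}\sqrt{2\log(ed/|A|)}.$$
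If $|A|\le\gamma a$ for a small absolute constant $\gamma>0$, the right side is less than $a^{3/2}\sqrt L/200$. Hence $|\hat A|>\gamma a\ge c\alpha^9d$ with probability tending to one. Together with (15), this proves the theorem. □
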